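\documentclass[11pt]{article}

\usepackage[top=1.4in, bottom=1.4in, left=1.2in, right=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\oracle}{\mathsf{MixOracle}}
\newcommand{\sweep}{\mathsf{Sweep}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}

\title{Learning latent causal graphs by merging mixture components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of recovering discrete hidden variables, their joint distribution and their observed children from a mixture oracle. Kivva, Rajendran, Ravikumar and Aragam proved that this is possible in a nondegenerate model in which the sets of children are not nested, and that it can be done efficiently under a further rank condition. We derive both statements from one elementary identity. Every observed variable partitions the mixture components according to their marginals, and the hidden variables are the coarsest nontrivial joins of these partitions. Earlier proofs learn the bipartite graph first and then use it to label the components. Here the first stage disappears, and the graph is read off at the end. A greedy pass over the observed variables finds one hidden variable at a time, within the original time bound and without the rank condition.
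\end{abstract}

\section{Introduction}
\label{sec:intro}

Before one can ask how hidden causes act on each other, one has to determine what they are. When the hidden variables are discrete, the observed distribution is a mixture with one component for each joint hidden state. Even complete knowledge of this mixture gives only an unlabeled list of components. It does not say how many hidden variables there are, or which value each of them takes in a given component.

Kivva et al.~\cite[Theorem~3.2]{kivva2021} showed that this missing structure can be reconstructed, with no restriction on the causal graph among the hidden variables. Their result has since been used for deep generative models \cite{kivva2022} and for hierarchies of discrete concepts \cite{kong2024}. In this paper we give a short, self-contained proof of it, including its algorithmic part.

\paragraph{Overview}
The argument consists of three remarks about partitions of the set of components.
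\begin{enumerate}
\item Grouping the components by their marginal on an observed variable is the same as grouping them by the values of its parents.
\item Merging the overlapping groups of two such partitions intersects the two parent sets.
\item The hypothesis on the graph says exactly that every single hidden variable is an intersection of parent sets.
\end{enumerate}
So if we merge partitions for as long as we can without collapsing everything into one group, what remains is a hidden variable.

\paragraph{Contributions}
In detail:
\begin{enumerate}
\item (Section~\ref{sec:ident}) We characterize the hidden variables directly from the output of the oracle, with no prior knowledge of the bipartite graph (Theorem~\ref{thm:ident}). The graph and the latent distribution follow at once.
\item (Section~\ref{sec:eff}) We show that one greedy pass returns a hidden variable together with its states and its children. Repeating the pass solves the whole problem in time nearly linear in the size of the table of component labels (Theorem~\ref{thm:eff}).
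\end{enumerate}

\paragraph{Previous work}
The proof in \cite{kivva2021} has two stages. The bipartite graph is obtained from the numbers of components in marginal mixtures, by inclusion--exclusion followed by an induction or, in the efficient version, by Jennrich's tensor decomposition algorithm. The components are then labeled by a second induction, on Hamming weight. The table of marginals that we use was introduced there for this second stage. For binary hidden variables and a double triangular graph, Lee and Gu~\cite{lee2025} identify the graph by partitioning the component indices, and recover the coordinates afterwards.

The closest work, and the simplest earlier argument we know, is that of Zhang, Wang and Gu~\cite[Section~3, Corollary~1]{zhang2026}. It already uses nothing but equalities between marginals of components, and needs no rank condition on the graph once the components are known. It proceeds in three steps:
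\begin{enumerate}[label=(\roman*)]
\item the set of observed variables that distinguish two components is a union of child sets;
\item comparing these sets reveals the pairs of components that differ in exactly one hidden variable, and hence the bipartite graph;
\item the states of a hidden variable are the connected classes formed by those pairs that belong to the other hidden variables.
\end{enumerate}
Our Lemma~\ref{lem:join} is a connectivity statement of the same kind as~(iii), with paths of length two. The simplification is that this lemma is enough by itself when it is applied to the observed partitions. Steps (i) and~(ii) are dropped: we form no distinguishing sets and never have to recognize neighboring states. Each hidden variable is found with no information about the others.

The lemma itself is a classical fact about product sets. In probabilistic language, the join of two partitions is the common part of two random variables in the sense of G\'acs and K\"orner~\cite{gacs1973}. Isolating latent variables as the content shared by several views is also a known idea for continuous models; see in particular the intersection rule of Yao et al.~\cite{yao2024}. A hypothesis of the form~\eqref{eq:ssc} below appears in nonlinear ICA under the name of structural sparsity~\cite{zheng2022}. What we add is the use of joins to solve the mixture oracle problem in one stage, and the greedy pass that makes this efficient.

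\paragraph{Notation}
Let $[n]=\{1,\ldots,n\}$. For a vector $h$ and a set of indices $I$, let $h_I$ be the restriction of $h$ to $I$. A partition \emph{separates} two points if they lie in different blocks, and it is \emph{trivial} if it has a single block. We write $Q\preceq Q'$, and call $Q'$ \emph{coarser} than $Q$, if every block of $Q$ lies in a block of $Q'$. The \emph{join} $Q\vee Q'$ is the finest partition coarser than both. Thus two points share a block of $Q\vee Q'$ when they are linked by a chain, each step of which stays inside a block of $Q$ or a block of $Q'$.

\section{Background}
\label{sec:bg}

We work in the model of \cite{kivva2021}. There are observed variables $X=(X_1,\ldots,X_n)$ and hidden variables $H=(H_1,\ldots,H_m)$. The vector $H$ takes values in a finite set $\Omega=\Omega_1\times\cdots\times\Omega_m$ with all $|\Omega_i|\ge2$, and we put $K=|\Omega|$. Neither $m$ nor the sets $\Omega_i$ are known. The law of $(X,H)$ is Markov with respect to a DAG in which no edge leaves an observed variable. This DAG consists of a DAG $\Lambda$ on $H$ and a bipartite graph $\Gamma$ directed from $H$ to $X$. We write
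\[
\pa(j)=\{i\in[m]: H_i\to X_j\},\qquad \ch(i)=\{j\in[n]: H_i\to X_j\}.
\]
Every hidden variable has an observed child.\footnote{For $m\ge2$ this follows from Assumption~\ref{assm:ssc}. For $m=1$ it is implicit in \cite{kivva2021}, where the mixture over $X$ has $|\Omega|$ components. Without it, $H$ would be independent of $X$ and its law could not be recovered.} As in \cite{kivva2021}, reconstruction is understood up to reordering the hidden variables and renaming the states of each.

\subsection{Assumptions}

The only distributional hypothesis is the following part of \cite[Assumption~2.4]{kivva2021}. There, condition~(b) is imposed on all sets of observed variables; we need it for single variables.

\begin{assumption}[Nondegeneracy]
\label{assm:nondeg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every $h\in\Omega$ has positive probability.
\item For each $j$, different values of $H_{\pa(j)}$ give different conditional laws of $X_j$.
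\end{enumerate}
\end{assumption}

\subsection{Mixture oracles}

For $S\subseteq X$, conditioning on $H$ expresses $\pr(S)$ as a mixture. Its \emph{components} are the distinct laws among $\pr(S\mid H=h)$, $h\in\Omega$. The \emph{weight} of a component is the total probability of the states that produce it.

\begin{definition}
On input $S\subseteq X$, the \emph{mixture oracle} $\oracle(S)$ lists the components of $\pr(S)$ with their weights, in an arbitrary order. Their number is denoted by $k(S)$.
\end{definition}

From now on, ``component'' refers to the mixture over all of $X$. For a component $c$, let $L(c)_j$ be the position of its $X_j$-marginal in the list $\oracle(X_j)$. The table $L$ is the one used in \cite[Section~5]{kivva2021}. We compare two families of partitions, the first known and the second unknown.

\begin{definition}
For $j\in[n]$, let $Q_j$ be the partition of the components by the value of $L(c)_j$. For $I\subseteq[m]$, let $\Pi_I$ be the partition of $\Omega$ by the value of $h_I$.
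\end{definition}

All the probability in the proof is contained in the next statement.

\begin{observation}
\label{obs:partitions}
Under Assumption~\ref{assm:nondeg}, the map $h\mapsto\pr(X\mid H=h)$ is a bijection from $\Omega$ to the set of components, and the component of $h$ has weight $\pr(H=h)$. Under this bijection,
\[
Q_j=\Pi_{\pa(j)}\qquad\text{for all } j\in[n].
\]
\end{observation}

\begin{proof}
By (a), every state produces a component. By the Markov property, $\pr(X_j\mid H=h)$ is a function of $h_{\pa(j)}$, and by (b) this function is injective. Hence $h$ and $h'$ give the same $X_j$-marginal if and only if $h_{\pa(j)}=h'_{\pa(j)}$. Since the parent sets cover $[m]$, different states give different components.
\end{proof}

In the proofs we identify the components with $\Omega$ through this bijection. The constructions themselves use only $Q_1,\ldots,Q_n$ and the weights.

\section{Recovery of the latent model}
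\label{sec:main}

The graph is required to satisfy one condition, which is \cite[Assumption~3.1]{kivva2021}.

\begin{assumption}[Subset condition]
\label{assm:ssc}
If $i\ne i'$, then $\ch(i)\not\subseteq\ch(i')$.
\end{assumption}

The inclusion $\ch(i)\subseteq\ch(i')$ means that $i'\in\pa(j)$ for all $j\in\ch(i)$. So the assumption can be rewritten as
\begin{equation}
\label{eq:ssc}
\bigcap_{j\in\ch(i)}\pa(j)=\{i\}\qquad\text{for all } i\in[m].
\end{equation}

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{assm:nondeg} and~\ref{assm:ssc} hold. Then the answers of $\oracle$ on $X$ and on $X_1,\ldots,X_n$ determine $(\Gamma,\pr(H))$. Moreover, a deterministic algorithm computes $(\Gamma,\pr(H))$ from the table $L$ and the weights in $O(nmK)$ time.
\end{theorem}

The two assertions are proved in Sections~\ref{sec:ident} and~\ref{sec:eff}, as Theorems~\ref{thm:ident} and~\ref{thm:eff}.

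\paragraph{Relation to the original statement}
Theorem~\ref{thm:main} contains \cite[Theorem~3.2]{kivva2021}. That theorem also assumes ``no twins'' and ``maximality'', and for efficiency it requires the adjacency matrix of $\Gamma$ to have linearly independent columns. None of these is used here.

The original algorithm takes $O(n^4)$ time for $\Gamma$, and a further $O((nm+\max_j k(X_j))K)$ time for $\pr(H)$ \cite[Theorem~4.8, Observation~C.2]{kivva2021}. Our bound is no larger than this total. Both bounds count unit-cost operations once $L$ is available; forming $L$ takes at most $K\sum_j k(X_j)$ comparisons of marginals in either case. Since $L$ has $nK$ entries and $m\le\log_2K$, our running time is within a logarithmic factor of the size of the input.

\paragraph{The latent DAG}
Passing from $\pr(H)$ to $\Lambda$ is ordinary structure learning and is not part of either theorem. For instance, if $\pr(H)$ is faithful to $\Lambda$, then it determines the Markov equivalence class of $\Lambda$~\cite{spirtes2000}.

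\section{Learning the hidden variables}
\label{sec:proof}

Assumptions~\ref{assm:nondeg} and~\ref{assm:ssc} are in force throughout this section. To learn $H_i$ is to find the partition $\Pi_{\{i\}}$, whose blocks are the states of $H_i$.

\subsection{Identifiability result}
\label{sec:ident}

\begin{lemma}
\label{lem:join}
For all $I,J\subseteq[m]$ we have $\Pi_I\vee\Pi_J=\Pi_{I\cap J}$.
\end{lemma}

\begin{proof}
A step inside a block of $\Pi_I$ or of $\Pi_J$ does not change $h_{I\cap J}$. Conversely, let $h$ and $h'$ agree on $I\cap J$. The state that equals $h$ on $I$ and $h'$ outside $I$ shares a block of $\Pi_I$ with $h$ and a block of $\Pi_J$ with $h'$.
\end{proof}

\begin{theorem}
\label{thm:ident}
Among the nontrivial joins of one or more of $Q_1,\ldots,Q_n$, the maximal ones under $\preceq$ are exactly the $m$ distinct partitions $\Pi_{\{1\}},\ldots,\Pi_{\{m\}}$. The edge $H_i\to X_j$ is present if and only if $Q_j\preceq\Pi_{\{i\}}$, and $\pr(H=h)$ is the weight of the unique component that lies in block $h_i$ of $\Pi_{\{i\}}$ for every $i$.
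\end{theorem}

\begin{proof}
Since any one coordinate of a state can be changed on its own, $\Pi_I\preceq\Pi_J$ holds exactly when $I\supseteq J$, and only $\Pi_\emptyset$ is trivial. By Observation~\ref{obs:partitions} and Lemma~\ref{lem:join}, the joins are the partitions $\Pi_I$ for which $I$ is an intersection of parent sets. By~\eqref{eq:ssc} every singleton is such an intersection, so the minimal nonempty intersections are the singletons. This proves the first claim. The other two are read off from Observation~\ref{obs:partitions}.
\end{proof}

\subsection{Efficient recovery}
\label{sec:eff}

There is no need to list all the joins. It suffices to merge greedily while keeping two chosen components $a\ne b$ apart.

\begin{quote}
$\sweep(a,b)$: Let $Q$ be the partition into single components. For $j=1,\ldots,n$, if $Q\vee Q_j$ separates $a$ and $b$, then \emph{accept} $j$ and replace $Q$ by $Q\vee Q_j$. Return $Q$ and the set of accepted indices.
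\end{quote}

\begin{lemma}
\label{lem:sweep}
$\sweep(a,b)$ returns $\Pi_{\{i\}}$ and $\ch(i)$ for some $i$ with $a_i\ne b_i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:join} we always have $Q=\Pi_I$, where $I$ starts as $[m]$ and shrinks to $I\cap\pa(j)$ when $j$ is accepted. The final $Q$ separates $a$ and $b$, so some $i$ with $a_i\ne b_i$ stays in $I$ throughout. Hence every accepted $j$ lies in $\ch(i)$. Conversely, every $j\in\ch(i)$ is accepted, because $I\cap\pa(j)$ contains $i$ when $j$ is examined. By~\eqref{eq:ssc}, the final $I$ is $\{i\}$.
\end{proof}

\begin{theorem}
\label{thm:eff}
The pair $(\Gamma,\pr(H))$ can be computed from $L$ and the weights with $m$ sweeps, in $O(nmK)$ time.
\end{theorem}

\begin{proof}
Fix a component $a$ and list all the others. While the list is nonempty, pick any $b$ on it, run $\sweep(a,b)$, and delete from the list every component that the returned partition separates from $a$.

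By Lemma~\ref{lem:sweep}, the list always consists of the states other than $a$ that agree with $a$ on all hidden variables found so far. Thus each sweep finds a new hidden variable with its children, and the list becomes empty exactly when all $m$ have been found. This gives $\Gamma$. The $m$ blocks that contain a component name its hidden state, and its weight is the corresponding entry of $\pr(H)$.

A join takes $O(K)$ time, by a search in the bipartite graph that has the blocks of the two partitions as vertices and one edge for each of the $K$ components. There are $nm$ joins. Updating the list and filling in $\pr(H)$ take $O(mK)$ time in all.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{An example}

\begin{example}
The table $L$ of \cite[Example~5.2]{kivva2021} has eight components and three observed variables. Its partitions are
\[
Q_1=15\,|\,23\,|\,47\,|\,68,\qquad
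Q_2=13\,|\,25\,|\,48\,|\,67,\qquad
Q_3=16\,|\,24\,|\,37\,|\,58.
\]
The join of all three is trivial, while
\[
Q_1\vee Q_2=1235\,|\,4678,\qquad
Q_1\vee Q_3=1568\,|\,2347,\qquad
Q_2\vee Q_3=1367\,|\,2458.
\]
So there are three binary hidden variables, with children $\{X_1,X_2\}$, $\{X_1,X_3\}$ and $\{X_2,X_3\}$. Call the first block of each partition $0$ and the second $1$. Then $\pr(H=(1,1,0))$, for instance, is the weight of component~$7$. With $a=1$, the algorithm finds the second, third and first of these variables by sweeping with $b=2$, $5$ and $6$ in turn.
\end{example}

\section{Discussion}

We have shown that identifiability and efficient recovery from a mixture oracle both follow from the identity $\Pi_I\vee\Pi_J=\Pi_{I\cap J}$. The proof also shows what each hypothesis is for. Positivity supplies the intermediate state in Lemma~\ref{lem:join}, and distinctness of the conditional laws makes the partitions $\Pi_{\pa(j)}$ observable. The subset condition enters Lemma~\ref{lem:sweep} only in its last sentence. Without it, a sweep still returns a true child set $\ch(i)$, but its partition records $H_i$ jointly with every hidden variable whose children include $\ch(i)$.

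Kivva et al.\ also prove separate results on recovering $\Gamma$ alone from the numbers $k(S)$ \cite[Theorems~4.2 and~4.8]{kivva2021}. Our proof bypasses these results and does not reprove them; they remain useful when the full mixture is out of reach. Finally, like the original theorem, ours assumes an exact oracle. One wrong entry of $L$ can merge two blocks, and it would be interesting to find a version of the sweep that tolerates such errors.

\begin{thebibliography}{9}

\bibitem{gacs1973}
P.~G\'acs and J.~K\"orner.
Common information is far less than mutual information.
\emph{Problems of Control and Information Theory}, 2:149--162, 1973.

\bibitem{kivva2021}
B.~Kivva, G.~Rajendran, P.~Ravikumar, and B.~Aragam.
Learning latent causal graphs via mixture oracles.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2106.15563.

\bibitem{kivva2022}
B.~Kivva, G.~Rajendran, P.~Ravikumar, and B.~Aragam.
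Identifiability of deep generative models without auxiliary information.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2206.10044.

\bibitem{kong2024}
L.~Kong, G.~Chen, B.~Huang, E.~P. Xing, Y.~Chi, and K.~Zhang.
Learning discrete concepts in latent hierarchical models.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2406.00519.

\bibitem{lee2025}
S.~Lee and Y.~Gu.
On theoretical identifiability of discrete latent causal graphical models.
arXiv:2505.18410, 2025.

\bibitem{spirtes2000}
P.~Spirtes, C.~Glymour, and R.~Scheines.
\emph{Causation, Prediction, and Search}.
MIT Press, second edition, 2000.

\bibitem{yao2024}
D.~Yao, D.~Xu, S.~Lachapelle, S.~Magliacane, P.~Taslakian, G.~Martius, J.~von K\"ugelgen, and F.~Locatello.
Multi-view causal representation learning with partial observability.
In \emph{International Conference on Learning Representations}, 2024. arXiv:2311.04056.

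\bibitem{zhang2026}
W.~Zhang, Y.~Wang, and Y.~Gu.
Discrete causal representation learning.
arXiv:2603.25017, 2026.

\bibitem{zheng2022}
Y.~Zheng, I.~Ng, and K.~Zhang.
On the identifiability of nonlinear ICA: Sparsity and beyond.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\end{thebibliography}

\end{document}
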